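# Limit laws at non-dyadic points for intrinsic wavelet estimators of SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the locations at which the intrinsic average-interpolation wavelet estimator of a curve of symmetric positive definite (SPD) matrices has a limit law. For every refinement order $N\ge3$, they are exactly the points $x$ for which $3x$ is a dyadic rational. Behind this lies a finiteness theorem for all continuous, compactly supported scaling functions that reproduce linear functions. The normalized variance converges only on finitely many rational cycles of the doubling map and their preimages, and hence at no irrational point.

We also show that confidence sets calibrated at dyadic points miss their level at every other point. Finally, the conjecture that the dyadic variance constant $\kappa_N$ is below one is true for $3\le N\le15$ and false for all $N\ge17$. The constant tends to $2\log2$.

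## 1. Introduction

This paper concerns the pointwise asymptotics of a linear wavelet estimator for curves of SPD matrices. The estimator combines the average-interpolation (AI) scheme of Donoho (1993) with the log-Euclidean geometry of Arsigny et al. (2007), following the intrinsic construction of Chau and von Sachs (2021). Krebs, Rademacher and von Sachs (2022), cited below as KRS, prove that it is asymptotically normal at dyadic rationals, with a variance proportional to a constant $\kappa_N$. At other points they obtain only a standardized limit theorem, and remark that a limiting variance may fail to exist. We ask at exactly which points it does exist.

The phenomenon was observed by Antoniadis, Grégoire and McKeague (1994) for scalar wavelet regression. On scale $j$, the variance at $x$ is governed by $V(2^jx)$, where $V$ is the periodized square of the scaling function. The sequence $2^jx$ modulo one diverges unless $x$ is dyadic. This does not decide the question, since $V$ might be constant on the set of its limit points, which can be a Cantor set. Moreover, $V$ usually has no closed form and little smoothness.

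The function $V$ has mainly been studied in connection with confidence bands, where its maximum matters. Giné and Nickl (2010) and Giné, Güntürk and Madych (2011) treat spline wavelets. Bull (2013) treats Daubechies wavelets and symlets with 6 to 20 vanishing moments by verified computation. We know of no earlier description of the set on which $V(2^jx)$ converges.

We show that this set has a rigid arithmetic form for all the usual compactly supported wavelets other than Haar's, and we compute it for AI schemes of every order. It is larger than the dyadic rationals. The same estimates settle the conjecture $\kappa_N<1$ of KRS (Remark 4.7), who computed the constant for $N\le7$.

Section 2 fixes the notation. Section 3 contains the results on the variance function. They are applied to limit laws in Section 4 and to confidence sets in Section 5, and Section 6 concludes. The proofs are collected in a Supplement, Sections 7 to 9.

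## 2. Preliminaries

Let $n=2^J$ and let $X_0,\dots,X_{n-1}$ be independent random elements of $Sym^+(d)$. We assume that $\log X_i$ has covariance operator $\mathcal C(i/n)$, where $\mathcal C$ is continuous and positive definite on $[0,1]$. We also assume that the $\|\log X_i\|_F$ have uniformly bounded moments of some order greater than two.

**The estimator.** Fix an odd order $N=2L+1\ge3$ and a base level $J_0<J$, and put $\ell=J-J_0$. The midpoint pyramid averages the $\log X_i$ over $2^{J_0}$ consecutive blocks. An AI refinement step fits a polynomial of degree $N-1$ to the averages on $N$ neighbouring cells, and returns its averages on the two halves of the central cell. Applying $\ell$ such steps and then the matrix exponential gives the piecewise constant estimator $\hat c_n$. We consider only $x\in(0,1)$, so boundary rules play no role.

Throughout, $J_0\to\infty$ and $\ell\to\infty$, and $J_0$ takes every sufficiently large integer value. An example is $J_0=\lfloor\beta J\rfloor$ with $0<\beta<1$.

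**The fundamental solution.** Refining the Kronecker sequence indefinitely yields a function $\varphi_N$. We use the following facts from Donoho (1993) and Daubechies (1992, Chapter 6).

**(P1)** The function $\varphi_N$ is continuous, is supported in $[-2L,2L+1]$, solves a finite two-scale equation, and satisfies $\varphi_N(1-t)=\varphi_N(t)$.

**(P2)** After $\ell\ge0$ steps, data $(a_k)$ become the averages of $\sum_ka_k\varphi_N(\cdot-k)$ over the dyadic cells of length $2^{-\ell}$. If $a_k=\int_k^{k+1}f$ for a polynomial $f$ of degree less than $N$, this sum equals $f$.

**(P3)** Put
$$I_N=\int_0^\pi\sin^Nv\,dv,\quad F_N(u)=\frac1{I_N}\int_0^u\sin^Nv\,dv,\quad m_N=1-F_N,\quad P_N(\omega)=\prod_{i\ge1}m_N(2^{-i}\omega).$$
The Deslauriers–Dubuc function $\Phi_N(t)=\int_t^{t+1}\varphi_N$ is the autocorrelation of a Daubechies scaling function and has Fourier transform $P_N$. In particular,
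$$\hat\varphi_N(\omega)=e^{-\mathrm i\omega/2}\,\frac{\omega P_N(\omega)}{2\sin(\omega/2)},\qquad\sum_kP_N(\omega+2\pi k)=1.$$

Note that $m_N$ is even and $2\pi$-periodic, and that $m_N(\pi\pm u)=F_N(u)$.

## 3. The variance function of a refinement scheme

### 3.1. General scaling functions

For a continuous, real, compactly supported function $\varphi$, define the *variance function*
$$V(t)=\sum_{k\in\mathbb Z}\varphi(t-k)^2 .$$
Let $\mathcal E(\varphi)$ be the set of rationals $t\in[0,1)$ with odd denominator for which $V(2^jt)$ does not depend on $j\ge0$. This is the union of those cycles of the doubling map on which $V$ is constant.

**Theorem 3.1 (Finiteness).** *Suppose that $\varphi$ solves a finite two-scale equation $\varphi(t)=\sum_kh_k\varphi(2t-k)$, and that the function $t\mapsto t$ is a linear combination of the integer translates of $\varphi$. Then $\mathcal E(\varphi)$ is finite, and $V(2^jx)$ converges as $j\to\infty$ if and only if $2^jx \bmod 1\in\mathcal E(\varphi)$ for some $j\ge 0$.*

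Thus there is an odd integer $M$, depending only on $\varphi$, such that the variance diverges unless $Mx$ is dyadic. The theorem covers Daubechies wavelets with at least two vanishing moments, symlets, coiflets and the AI schemes. Its proof works for any Euclidean norm on the vector of translates. It therefore also covers biorthogonal estimators, whose variance involves a positive definite Gram matrix.

### 3.2. Average-interpolation schemes

Write $V_N$ for the variance function of $\varphi_N$. It is even and 1-periodic, and the constant of KRS is $\kappa_N=V_N(0)$.

**Theorem 3.2 (The exceptional cycles).** *For every odd $N\ge3$,*
$$V_N(t)>V_N(2t)\ \text{ for } t\in[\tfrac25,\tfrac12],\qquad V_N(t)>\kappa_N\ \text{ for } t\in[\tfrac13,\tfrac12].\tag{3.1}$$
*Consequently $\mathcal E(\varphi_N)=\{0,\frac13,\frac23\}$.*

The next result describes the size of $V_N$. The benchmark is the value 1, which belongs to block averaging without refinement.

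**Theorem 3.3 (Dependence on the order).**

(a) *We have $\kappa_N<1$ for $3\le N\le15$, and $\kappa_N>1$ for all $N\ge17$.*

(b) *For $N\ge17$, the function $V_N$ is strictly increasing on $[0,\frac12]$. In particular, it exceeds one everywhere.*

(c) *Uniformly in $t$, as $N\to\infty$,*
$$V_N(t)=2\log2-\sqrt{\pi/N}\,\cos^2(\pi t)+\frac1N+O(N^{-3/2}).$$

**Remark 3.4.** Since $\int_0^1\varphi_N=1$, the Cauchy–Schwarz inequality gives $\int_0^1V_N=\int\varphi_N^2>1$ for all $N\ge3$. So even for small orders, refinement increases the variance on average over locations. Some restriction on $N$ is needed in (b), because $V_3$ has a strict local *minimum* at $\frac12$; see Section 8.3.

**Example 1.** For $N=3$, the nonzero values of $\varphi_3$ on $\mathbb Z$ are $(-1,7,7,-1)/12$. On $\frac13+\mathbb Z$ they are $(-1,-65,591,7,8)/540$, by (8.3) and (8.4) below. Hence
$$\kappa_3=\tfrac{25}{36}\approx0.694,\qquad V_3(\tfrac13)=\tfrac{17681}{14580}\approx1.213 .$$

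## 4. Limit laws in wavelet regression

Consider the normalized estimation error
$$\mathfrak M_n(x)=2^{\ell/2}\big(\log\hat c_n(x)-\mathbb E[\log\hat c_n(x)]\big).$$
Our starting point is Proposition 4.5 of KRS with the variance made explicit.

**Proposition 4.1.** *For every $x\in(0,1)$, we have $V_N(2^{J_0}x)^{-1/2}\,\mathfrak M_n(x)\Rightarrow\mathcal N(0,\mathcal C(x))$.*

**Theorem 4.2 (Points with a limit law).** *Let $N\ge3$ and $x\in(0,1)$. Then $\mathfrak M_n(x)$ converges in distribution if and only if $3x$ is a dyadic rational. The limit is $\mathcal N(0,\kappa_N\mathcal C(x))$ if $x$ itself is dyadic. Otherwise it is $\mathcal N(0,V_N(\frac13)\mathcal C(x))$, and $V_N(\frac13)>\kappa_N$.*

At $x=\frac13$ the weights of the estimator do not converge, in agreement with Remark 4.6 of KRS. Asymptotically they alternate between a vector and its mirror image, and these have the same norm.

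## 5. Confidence sets for the wavelet estimator

Let $q=d(d+1)/2$, let $\Psi_q$ be the $\chi^2_q$ distribution function, and let $\widehat{\mathcal C}(x)$ be consistent for $\mathcal C(x)$. For $\kappa>0$ put
$$CS_n(x;\kappa)=\Big\{S\in Sym^+(d):2^\ell\big\|\widehat{\mathcal C}(x)^{-1/2}(\log\hat c_n(x)-\log S)\big\|_F^2\le\kappa\,\chi^2_{q,1-\alpha}\Big\}.$$
KRS derive the choice $\kappa=\kappa_N$ for dyadic $x$. Let $\pi_n(x;\kappa)$ be the probability that the set contains $\exp\mathbb E[\log\hat c_n(x)]$. This target can be replaced by the true curve whenever the bias is $o(2^{-\ell/2})$.

**Corollary 5.1.** *Let $N\ge3$. At every non-dyadic $x\in(0,1)$,*
$$\liminf_{n\to\infty}\pi_n(x;\kappa_N)\le\Psi_q\Big(\frac{\kappa_N\,\chi^2_{q,1-\alpha}}{\min_{[1/3,1/2]}V_N}\Big)<1-\alpha .$$
*In contrast, $\pi_n\big(x;V_N(2^{J_0}x)\big)\to1-\alpha$ at every $x\in(0,1)$.*

**Example 2 (Continuation of Example 1).** Take $N=3$, $x=\frac13$ and nominal level $0.95$. The dyadic calibration has limiting coverage $\Psi_q(\chi^2_{q,0.95}/1.746\ldots)$, which tends to zero as $d\to\infty$.

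| Matrix size $d$ | 2 | 3 | 5 |
|---|---|---|---|
| Limiting coverage | 0.79 | 0.70 | 0.50 |

**Remark 5.2.** The simulations in KRS report coverage one for the dyadic calibration. We have not reproduced them. With i.i.d. Gaussian noise and known covariance, the statistic above, evaluated at the target, is exactly $\chi_q^2$ times the sum of the squared weights in Section 9. So in that model the loss of coverage involves no normal approximation.

## 6. Conclusions

For all the usual continuous, compactly supported wavelets, the normalized variance converges only on a countable set of rational points. For AI schemes this set does not depend on the order, and the only exceptional cycles are $\{0\}$ and $\{\frac13,\frac23\}$. Valid confidence sets at arbitrary points are obtained by replacing $\kappa_N$ with $V_N(2^{J_0}x)$.

We have not decided whether $V_N$ is monotone on $[0,\frac12]$ for $5\le N\le15$. Also, the proof of Theorem 3.1 gives no bound on the size of $\mathcal E(\varphi)$. It would be interesting to determine this set for the Daubechies family.

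# Supplement

## 7. Technical details on Section 3.1

*Proof of Theorem 3.1.* After an integer translation, $\varphi$ is supported in $[0,K]$. For $t\in[0,1]$ let $v(t)=(\varphi(t+k))_{k=0}^{K-1}$, so that $V(t)=\|v(t)\|^2$. As in Daubechies and Lagarias (1992), the matrices $T_a=(h_{2k+a-i})_{k,i}$, $a\in\{0,1\}$, satisfy $v((a+t)/2)=T_av(t)$. By hypothesis there is a linear functional $\Lambda$ with $\Lambda v(t)=t$. (Bull (2013) also uses linear reproduction to separate the vectors $v(t)$.)

For $y\in\{0,1\}^{\mathbb N}$, let $t(y)\in[0,1]$ be the number with binary digits $y$, and write $v(y)=v(t(y))$. For a word $s=s_1\cdots s_k$, put $T_s=T_{s_1}\cdots T_{s_k}$. Then $v(sy)=T_sv(y)$. With $S$ the shift, the set
$$\mathcal X=\{y:\|v(S^jy)\|\text{ does not depend on }j\ge0\}$$
is compact, and $S\mathcal X\subset\mathcal X$.

Call a word $w$ a *trap* if there is a nonempty word $r$ such that $wr$ ends with $w$, and no element of $\mathcal X$ other than $wr^\infty$ begins with $w$.

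*Part 1. If $r$ is nonempty and $\|T_r^jv(y)\|$ is constant for $j\ge0$, then $y=r^\infty$.*

The matrix $T_r$ is invertible on the range of $T_r^K$. Hence the sequence $z_j=T_r^jv(y)$, $j\ge K$, extends to a two-sided orbit $(z_j)_{j\in\mathbb Z}$ in that range. Both $\|z_j\|^2$ and $\Lambda z_j$ are exponential polynomials in $j$ with nonzero bases, so they are determined by their values for large $j$. Therefore $\|z_j\|$ is constant on $\mathbb Z$, and
$$\Lambda z_j=t(r^\infty)+2^{-j|r|}\big(t(y)-t(r^\infty)\big),\qquad j\in\mathbb Z .$$
Boundedness as $j\to-\infty$ forces $t(y)=t(r^\infty)$. This number is $0$, $1$ or non-dyadic, so it has only one digit sequence.

*Part 2. Every element of $\mathcal X$ contains a trap.*

For a word $w$, let $\mathcal Q(w)$ be the linear span of the quadratic forms $z\mapsto\|T_sz\|^2-\|z\|^2$, where $s$ runs through the suffixes of $w$. Let $\mathcal Z(w)$ be their common zero set. If $wy\in\mathcal X$, then $v(y)\in\mathcal Z(w)$.

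By Birkhoff's recurrence theorem, the orbit closure of a given element of $\mathcal X$ contains a sequence $y^*$ in which every word that occurs does so infinitely often. All these words occur in the given element. Choose among them a nonempty $w$ with $\dim\mathcal Q(w)$ maximal.

Two occurrences of $w$ yield a nonempty $r$ such that $wr$ occurs in $y^*$ and ends with $w$. Then $\mathcal Q(wr)\supset\mathcal Q(w)$, and maximality gives equality. Hence every $z\in\mathcal Z(w)$ satisfies $\|T_sT_rz\|=\|z\|$ for all suffixes $s$ of $w$, including the empty one. So $T_r$ maps $\mathcal Z(w)$ into itself and preserves the norm there. By Part 1, $wy\in\mathcal X$ implies $y=r^\infty$. Thus $w$ is a trap.

*Part 3. Conclusion.*

Containing a given word is an open condition. By compactness there are finitely many traps $w_i$, with associated words $r_i$, such that every element of $\mathcal X$ contains one of them.

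Suppose that $V(2^jx)$ converges, and let $y$ be a digit sequence of $x \bmod 1$. By continuity, every limit point of $(S^jy)_j$ lies in $\mathcal X$. Hence some $w_i$ occurs infinitely often in $y$. Every sufficiently late occurrence is followed by $r_i$, since otherwise a limit point would begin with $w_i$ but not with $w_ir_i$. As $w_ir_i$ ends with a new occurrence of $w_i$, the sequence $y$ ends with $r_i^\infty$.

So $2^jx \bmod 1$ eventually enters one of finitely many cycles, and convergence forces $V$ to be constant on that cycle. Applied to $x\in\mathcal E(\varphi)$, this also shows that $\mathcal E(\varphi)$ is finite. The converse implication is immediate. ∎

## 8. Technical details on Section 3.2

We drop the index $N$ where no confusion can arise.

### 8.1. Comparison of different orders

Define
$$\Theta_N(u)=m(u)F(u/2)+F(u)F\big((\pi-u)/2\big),\qquad\lambda(u)=\sin^2u\,\cos^2(u/2)\le\tfrac{16}{27}.$$

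**Lemma 8.1.** *Let $N\ge5$ and $0\le u\le\pi/2$.*

(a) *We have*
$$F_{N+2}(u)\le\sin^2u\,F_N(u),\qquad\frac{m_{N+2}(u)}{m_N(u)}\le1+\tfrac5{16}\sin^6u\cos u,\qquad2F_N(u/2)\le2^{-N/2}F_N(u).$$
*The first inequality holds for all odd $N\ge1$.*

(b) *$P_{N+2}(\omega)\le\frac98P_N(\omega)$ for $|\omega|\le\pi$, and $P_{N+2}(\omega)\le\frac23P_N(\omega)$ for $|\omega|>2\pi$.*

(c) *$\Theta_N(u)\le0.03\,\lambda(u)^{(N-5)/2}\sin^5u$.*

*Proof.* (a) Integration by parts, and the bound $\cos v\ge\cos u$ on $[0,u]$, give
$$F_N(u)-F_{N+2}(u)=\frac{\sin^{N+1}u\,\cos u}{(N+1)I_N}\ge\cos^2u\,F_N(u).$$
This proves the first claim. The second follows from the same identity, since $m_N(u)\ge\frac12$ and $(N+1)I_N\ge6I_5=\frac{32}5$. For the third, use $\sin2v\ge\sqrt2\sin v$ on $[0,\pi/4]$.

(b) Put $u_i=\operatorname{dist}(2^{-i}\omega,2\pi\mathbb Z)$, so that $P(\omega)=\prod_{i\ge1}m(u_i)$ and $u_{i-1}=\min(2u_i,2\pi-2u_i)$. Read these angles in order of decreasing $i$. Call an angle *low* if it is at most $\pi/2$, and *high* otherwise. We bound the factor by which each part of the product changes when $N$ is replaced by $N+2$.

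A high angle contributes at most $\sin^2u_i$. In a run of low angles, each is twice its predecessor. So the sum of $\sin^6u_i\cos u_i$ over the run is at most $0.239+0.089+0.004<\frac13$, and the run contributes at most $e^{5/48}<\frac98$. This proves the first claim.

Every low run after the initial one is preceded by an angle of at least $3\pi/4$, which contributes at most $\frac12$. With two or more low runs, the total is therefore at most $\frac98\cdot\frac9{16}<\frac23$. With only one low run and $|\omega|>2\pi$, both $u_2$ and $u_1$ are high. They contribute at most $\sin^2u_2\sin^22u_2\le\frac{16}{27}$, and $\frac98\cdot\frac{16}{27}=\frac23$.

(c) By (a), passing from $N$ to $N+2$ multiplies the two terms of $\Theta$ by at most $(1+\cos u)\sin^2(u/2)\le\lambda(u)$ and $\lambda(u)$, respectively. It remains to treat $N=5$. Put
$$a=\cos(u/2),\quad b=\sin(u/2),\quad p=ab=\tfrac12\sin u,\quad\sigma=a+b\le\sqrt2,\quad Q(a)=10-15a^2+6a^4 .$$
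Then $m_5(u)=a^6Q(a)$, $F_5(u)=b^6Q(b)$ and
$$F_5(u/2)=b^6\,\frac{8+9a+3a^2}{16(1+a)^3}\le\frac{97}{192}\,\frac{b^6}{1+2a}.$$
The inequality holds because $(8+9a+3a^2)(1+2a)-8(1+a)^3\le a-3a^2\le\frac1{12}$. The same bound with $a,b$ interchanged holds for $F_5((\pi-u)/2)$. Thus $\Theta_5\le\frac{97}{192}p^6R$, where
$$R=\frac{Q(a)}{1+2a}+\frac{Q(b)}{1+2b}=\frac{11-12p^2+2\sigma(10-9p-6p^2)}{1+4p+2\sigma}.$$
For $0\le p\le\frac12$ we have $3.4p-12p^3\le0.7$ and $p(10-9p-6p^2)\le2.2$. Hence
$$(pR-1.9)(1+4p+2\sigma)\le-1.2+0.6\sqrt2<0 .$$
So $\Theta_5\le\frac{97}{192}\cdot\frac{1.9}{32}\sin^5u\le0.03\sin^5u$. ∎

### 8.2. Fourier representation of the variance function

For $\xi=2u\in(0,2\pi)$, put $\omega_k=\xi+2\pi k$, $g_k=|\hat\varphi_N(\omega_k)|$ and $\varsigma_k=\operatorname{sign}\omega_k$. The two main terms are
$$g_0=\frac{u\,m(u)P(u)}{\sin u},\qquad g_{-1}=\frac{(\pi-u)F(u)P(\pi-u)}{\sin u}.$$
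For $i\ge1$, let $\mu_i(\xi)$ be the sum of the $g_k$ over the *shell* $2^i\pi<|\omega_k|<2^{i+1}\pi$. Write $\vartheta=(2/3)^{(N-5)/2}$. We estimate the shells by the transfer operator method of Daubechies (1992, Chapter 7).

**Lemma 8.2.** *Let $N\ge5$.*

(a) *$g_0+g_{-1}\le\pi/2$.*

(b) *$\mu_1\le0.12\,\vartheta\sin^4u$ and $\sum_{i\ge2}\mu_i\le0.066\,\vartheta\sin^4u$.*

(c) *If $N\ge9$, then $\mu_i\le0.08\,(0.126)^{i-1}(2/3)^{(N-9)/2}\sin^7u$.*

(d) *The integral $A_N=\int_0^{2\pi}g_0g_{-1}\,d\xi$ satisfies $A_N\ge0.73I_N$ and $A_N>0.95\,\vartheta$.*

*Proof.* (a) By symmetry we may take $w=\pi/2-u\ge0$. Since $F_N\le F_1=(1-\cos u)/2$,
$$g_0+g_{-1}\le\frac{u+2wF(u)}{\sin u}\le\frac{\pi/2-w\sin w}{\cos w}\le\frac\pi2 .$$
The last step is equivalent to $\tan(w/2)\le2w/\pi$, which holds by convexity.

(b) By Lemma 8.1(b) it suffices to treat $N=5$. The function $m_5$ is concave on $[0,\pi/2]$, and its tangent at $\arccos0.4$ gives $m_5(z)\le1.54-0.6z$ there. Hence $zm_5(z)\le1$, and so $yP_5(y)\le2$ on $[0,\pi]$.

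The two frequencies in the first shell have moduli $4y$, with $y=\pi-u/2$ and $y=(\pi+u)/2$. Since $P(4y)=m(2y)m(y)P(y)$,
$$\mu_1\le\frac{2\,\Theta(u)}{\sin u}\,\max_{0\le y\le\pi}yP(y).\tag{8.1}$$
As $\Theta(\pi-u)=\Theta(u)$, Lemma 8.1(c) gives the first bound. With $a,b,p,\sigma$ as before, (P3) yields
$$\mu_{i+1}(2u)=\frac{m(u)}a\,\mu_i(u)+\frac{F(u)}b\,\mu_i(u+\pi).$$
If $\mu_i(\xi)\le c\sin^4(\xi/2)$ for all $\xi$, the right-hand side is at most
$$cp^4\big(aQ(a)+bQ(b)\big)=cp^4\sigma(1+9p-6p^2)\le2^{-3/2}c\sin^4u .$$
Summing the geometric series gives the constant $0.12/(2^{3/2}-1)<0.066$.

(c) It suffices to treat $N=9$. Here $yP_9(y)\le2(9/8)^2$ on $[0,\pi]$, and $\sin u\cos^4(u/2)\le0.52$. So (8.1) gives $\mu_1\le0.08\sin^7u$. Moreover,
$$m_9(u)=a^{10}(126-420a^2+540a^4-315a^6+70a^8).$$
The recursion therefore turns a bound $c\sin^7(\xi/2)$ into $cp^7(1+130p^2-280p^4)\le0.126\,c\sin^7u$.

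(d) We have
$$P(u)P(\pi-u)\ge h(u):=1-\sum_{i\ge1}\big[F_5(2^{-i}u)+F_5(2^{-i}(\pi-u))\big],$$
and $h$ is concave and symmetric about $\pi/2$. We use $F_5(\pi/3)<0.1036$, $F_5(\pi/4)<0.025$, $F_5(\pi/6)<0.0028$, and $F_5(z/2)\le0.09F_5(z)$ for $z\le\pi/2$. These give $h(0)\ge0.47$ and $h(\pi/3)\ge0.89$.

Thus $h\ge0.89$ on $[\pi/3,2\pi/3]$, and $h(u)\ge0.47+0.4u$ on $[0,\pi/3]$. Since $\sin u\le0.35+u/2$, it follows that $h(u)\ge0.89\sin u$ throughout. Together with $u(\pi-u)\ge\frac{\pi^2}4\sin u$, this gives
$$A_N\ge4.38\int_0^\pi F(1-F)\,du .$$
The integral is at least $I_N/6$, because $F'\le1/I_N$. This proves $A_N\ge0.73I_N$. The right-hand side exceeds $0.95\vartheta$ for $N\ge7$, since $I_7=\frac{32}{35}$ and $I_{N+2}/I_N>\frac23$.

Finally, $m_5(u)=\frac12+(150\cos u-25\cos3u+3\cos5u)/256$. So for $N=5$ the integral equals $4817\pi/65536>0.23$, and $A_5>1$. ∎

For $N\ge5$ the series $\sum_kg_k$ converges uniformly by (b). The factor $e^{-\mathrm i\omega/2}/\sin(\omega/2)$ in (P3) is $2\pi$-periodic. Poisson summation and Parseval's identity therefore give
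$$V_N(t)=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_k\varsigma_kg_ke^{2\pi\mathrm ikt}\Big|^2d\xi .$$
With $\Delta_r=\cos2\pi rs-\cos2\pi rt$, it follows that
$$V_N(t)-V_N(s)=\frac1\pi\int_0^{2\pi}\sum_{k<l}(-\varsigma_k\varsigma_l)\,\Delta_{l-k}\,g_kg_l\,d\xi .\tag{8.2}$$
The pair $(k,l)=(-1,0)$ contributes $\Delta_1A_N/\pi$.

### 8.3. Proof of Theorem 3.2

*Part 1. The inequalities for $N\ge5$.* Take either $t\in[\frac25,\frac12]$ and $s=2t$, or $t\in[\frac13,\frac12]$ and $s=0$. In both cases $\Delta_1\ge\sqrt5/2$, and $-\frac98\le\Delta_r\le2$ for all $r$.

Among the indices $-2,-1,0,1$, pairs of equal sign are adjacent. So every coefficient $-\varsigma_k\varsigma_l\Delta_{l-k}$ with these indices is at least $-\max(\Delta_1,\frac98)\ge-1.01\Delta_1$. All other coefficients are at least $-2\ge-1.79\Delta_1$. Put $\rho=\sum_{i\ge2}\mu_i$. By Lemma 8.2, the integrand in (8.2), divided by $\Delta_1$, is at least
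$$g_0g_{-1}-1.01\,\mu_1\Big(\frac\pi2+\frac{\mu_1}4\Big)-1.79\,\rho\Big(\frac\pi2+\mu_1+\frac\rho2\Big)\ge g_0g_{-1}-0.4\,\vartheta\sin^4u .$$
The integral of the right-hand side is $A_N-0.3\pi\vartheta>0$.

*Part 2. The inequalities for $N=3$.* For $t\in[0,1]$, put $\varepsilon(t)=\varphi_3(t-2)$ and $\mathbf v(t)=(\varphi_3(t-k))_{k=-2}^2$. Symmetry and the reproduction of quadratics give
$$\mathbf v(t)=\mathbf p(t)+\varepsilon(1-t)\,\mathbf w+\varepsilon(t)\,(0,-1,3,-3,1),\tag{8.3}$$
where $\mathbf w=(1,-3,3,-1,0)$ and
$$\mathbf p(t)=\Big(0,\ \tfrac{(1-t)^2}2-\tfrac16,\ \tfrac56+t(1-t),\ \tfrac{t^2}2-\tfrac16,\ 0\Big).$$
The two-scale equation has coefficients $(h_{-2},\dots,h_3)=(-1,1,8,8,1,-1)/8$. With (8.3) it yields
$$8\varepsilon\big(\tfrac t2\big)=-\varepsilon(t),\qquad8\varepsilon\big(\tfrac{1+t}2\big)=4\varepsilon(t)+\varepsilon(1-t)+\tfrac16-\tfrac{t^2}2 .\tag{8.4}$$

So $\varepsilon$ is the fixed point of a contraction on bounded functions, with constant $\frac58$. This contraction preserves the pair of bounds
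$$-0.1\le\varepsilon\le0.032\ \text{ on }[0,1],\qquad-0.004\le\varepsilon\le0.0125\ \text{ on }[0,\tfrac12].$$
Hence $\varepsilon$ obeys them. Substituting into (8.4) gives, in turn,
$$|\varepsilon|\le0.0016\text{ on }[0,\tfrac14],\quad\varepsilon\ge0.005\text{ on }[\tfrac12,\tfrac35],\quad\varepsilon\ge-0.001\text{ on }[\tfrac12,\tfrac23],\quad\varepsilon\le0.016\text{ on }[\tfrac45,1].$$
The central entry of $\mathbf v(t)$ is $\frac56+t(1-t)+3\varepsilon(t)+3\varepsilon(1-t)$. It exceeds $1$ on $[\frac13,\frac12]$ and $1.07$ on $[\frac25,\frac12]$. As $\kappa_3=\frac{25}{36}$, the second inequality in (3.1) follows.

For $s\in[0,\frac15]$ and $z=s(1-s)$,
$$\|\mathbf p(s)\|^2=\tfrac56+z+\tfrac32z^2\le1.032,\qquad\langle\mathbf p(s),\mathbf w\rangle=\tfrac53+6s-5s^2\in[\tfrac53,\tfrac83].$$
With $\eta=\varepsilon(1-s)\in[-0.1,0.016]$, we get $2\eta\langle\mathbf p,\mathbf w\rangle+20\eta^2\le0.091$. Therefore
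$$\|\mathbf v(s)\|\le\sqrt{1.123}+0.0016\sqrt{20}<1.07 .$$
Since $V_3(2t)=V_3(1-2t)$, this proves the first inequality.

*Part 3. The cycles.* Evenness shows that $0,\frac13,\frac23\in\mathcal E(\varphi_N)$. Take any other cycle, and let $t$ be the largest distance of its points from $\mathbb Z$. Then $t\notin\{0,\frac13\}$. If $t<\frac13$, one doubling would increase the distance. If $\frac13<t<\frac25$, two doublings would give the distance $\min(4t-1,2-4t)>t$. So $t\ge\frac25$, and $V_N$ is not constant on the cycle by (3.1). ∎

*Details on Remark 3.4.* The first equation in (8.4) gives $\varepsilon(h)=O(h^3)$ as $h\downarrow0$. The second shows that $\psi(h)=(\varepsilon(1-h)+\frac1{12})/h$ satisfies $\psi(h/2)=\psi(h)+\frac14+O(h)$. Hence $\psi(h)\to\infty$. By (8.4) again,
$$\varepsilon(\tfrac12+h)+\varepsilon(\tfrac12-h)=\tfrac1{48}+O(h^2),\qquad\varepsilon(\tfrac12+h)-\varepsilon(\tfrac12-h)=\tfrac12h\psi(2h)+O(h^2).$$
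Split $\mathbf v(\frac12+h)$ into its symmetric and antisymmetric parts under $k\mapsto-k$. The first is $\mathbf v(\frac12)+O(h^2)$, while the norm of the second, divided by $h$, tends to infinity. The parts are orthogonal, so $h^{-2}\big(V_3(\frac12+h)-V_3(\frac12)\big)\to\infty$.

### 8.4. Proof of Theorem 3.3

*(a)* KRS computed the values $\kappa_3\approx0.69$, $\kappa_5\approx0.79$ and $\kappa_7\approx0.85$ as exact fractions. So let $N\ge9$. Define
$$D(\xi)=\sum_k\omega_kP(\omega_k),\qquad e(\xi)=\xi-D(\xi),\qquad\|f\|_*^2=\frac2\pi\int_0^{\pi/2}\frac{f(u)^2}{\sin^2u}\,du .$$
The function $D$ is odd and $2\pi$-periodic. Splitting the sum by the parity of $k$ gives $D(2u)=2m(u)D(u)-2F(u)D(\pi-u)$. Hence, for $0\le u\le\pi/2$,
$$\tfrac12D(2u)=u-\pi F(u)+\delta(u),\qquad\delta(u)=F(u)e(\pi-u)-m(u)e(u).\tag{8.5}$$
The Fourier representation gives $\kappa_N=\|u-\pi F+\delta\|_*^2$. Put $\kappa_N^0=\|u-\pi F\|_*^2$, so that $|\sqrt{\kappa_N}-\sqrt{\kappa_N^0}|\le\|\delta\|_*$.

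*The main term.* On $[0,\pi/2]$, the function $u-\pi F_N(u)$ is nonnegative by convexity of $F_N$, and it increases with $N$. So $\kappa_N^0$ increases with $N$. Put $f=F'$, which satisfies $f'=Nf\cot u$. Two integrations by parts give
$$\pi\kappa_N^0=2\int_0^\pi(u-\pi F)(1-\pi f)\cot u\,du=-2\int_0^\pi(1-\pi f)\log\sin u\,du+\frac{2\pi}N\int_0^\pi f(1-\pi f)\,du .$$
Differentiating the beta integral $I_N$ in $N$ shows that $\int_0^\pi f\log\sin u\,du=\log2-\sum_{k=L+1}^N1/k$. Therefore
$$\kappa_N^0=4\log2-2\sum_{k=L+1}^N\frac1k+\frac2N-\frac{2\pi I_{2N}}{NI_N^2}.\tag{8.6}$$

*The remainder.* Refining the cell averages of $t\mapsto e^{\mathrm i\xi t}$ and evaluating the limit at zero gives $D(\xi)/\xi$. By (P2) this is $1+O(\xi^N)$. Hence
$$B=\sup_{0<\xi\le\pi}|e(\xi)|/F(\xi/2)$$
is finite, and $|\delta|\le B\Theta$. Let $\Theta^*=\max\Theta$. By (8.5),
$$\pi-e(2u)=\pi(1-2F(u))+2\delta(u),\qquad e(2u)=2F(u)\big(\pi-e(\pi-u)\big)+2m(u)e(u).$$
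The first identity gives $|\pi-e|\le\pi+2B\Theta^*$ on $[0,\pi]$. The second, with Lemma 8.1(a), then gives
$$B\le2\pi+(4\Theta^*+2^{-N/2})B .$$
By Lemma 8.1(c), $B\le6.9$ for $N\ge9$ and $B\le6.4$ for $N\ge15$. Moreover,
$$\|\delta\|_*\le0.03\,B\Big(\frac2\pi\int_0^{\pi/2}\lambda^{N-5}\sin^8u\,du\Big)^{1/2}.$$

For $N\le13$ we bound the bracket by $\frac{35}{128}(\frac{16}{27})^{N-5}$. For $N=15$ we extend the integral to $[0,\pi]$, which gives the beta integral
$$\frac2\pi\int_0^\pi\sin^{28}u\,\cos^{20}(u/2)\,du=2^{-47}\frac{28!\,48!}{14!\,24!\,38!}<0.031^2 .$$
Each further step $N\to N+2$ reduces the bound on $\|\delta\|_*$ by the factor $\frac{16}{27}$. Together with (8.6), this yields the following values.

| $N$ | 9 | 11 | 13 | 15 | $\ge17$ |
|---|---|---|---|---|---|
| $\sqrt{\kappa_N^0}$ | $<0.9422$ | $<0.9636$ | $<0.9800$ | $<0.9930$ | $>1.0036$ |
| Bound on $\lVert\delta\rVert_*$ | $0.039$ | $0.023$ | $0.014$ | $0.006$ | $0.00353$ |

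This proves (a).

*(b)* Let $0\le s<t\le\frac12$. Then $\Delta_1>0$, and $|\Delta_r|\le r^2\Delta_1$ because $|\sin r\theta|\le r\sin\theta$ on $[0,\pi]$.

Assign each pair in (8.2), other than $(-1,0)$, to a member lying in its outermost shell, say shell $i$. The two indices differ by at most $2^i$ if the other one is $-1$ or $0$, and by at most $2^{i+1}$ otherwise. For $N\ge17$, Lemma 8.2(b) gives $\pi/2+4\sum_i\mu_i\le1.64$. Hence, by Lemma 8.2(c) and (d),
$$\frac\pi{\Delta_1}\big(V_N(t)-V_N(s)\big)\ge A_N-1.64\int_0^{2\pi}\sum_{i\ge1}4^i\mu_i\,d\xi\ge0.73\,I_N-1.94\,(2/3)^{(N-9)/2}.$$
At $N=17$ the right-hand side exceeds $0.437-0.384>0$. It remains positive for larger $N$, since $I_{N+2}/I_N>\frac23$.

*(c)* By (P3), $m(u)(1-P(u))=\sum_{k\ne0}P(\omega_{2k})$. Consequently
$$0\le\frac{u\,m(u)}{\sin u}-g_0\le\sum_{k\ne0}g_{2k},$$
and the analogous bound holds for $g_{-1}$ with the odd indices. By Lemma 8.2(b), uniformly in $t$ and $\xi$,
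$$\sum_k\varsigma_kg_ke^{2\pi\mathrm ikt}=\frac{u\,m(u)-(\pi-u)F(u)e^{-2\pi\mathrm it}}{\sin u}+O(\vartheta).$$
With $w=\pi/2-u$, it follows that
$$V_N(t)=\kappa_N^0\cos^2\pi t+\|u+2wF\|_*^2\sin^2\pi t+O(\vartheta).$$

Formula (8.6) and $I_N=\sqrt{2\pi/N}\,(1+O(1/N))$ give
$$\kappa_N^0=2\log2-\sqrt{\pi/N}+1/N+O(N^{-3/2}).$$
Next, $\|u\|_*^2=2\log2$, and $F(u)\le\cos^{N+1}w$ by Lemma 8.1(a). Since $\int_0^{\pi/2}w^2\cos^{N-1}w\,dw=O(N^{-3/2})$, we obtain
$$\|u+2wF\|_*^2=2\log2+4\int_0^{\pi/2}wF\,du+O(N^{-3/2}).$$
Finally, integration by parts and $w^2=\cos^2u+O(w^4)$ give
$$4\int_0^{\pi/2}wF\,du=\int_0^\pi w^2f\,du=\frac1{N+2}+O(N^{-2}).$$
This completes the proof. ∎

## 9. Technical details on Sections 4 and 5

*Proof of Proposition 4.1.* Let $\bar Y_k$ be the $k$th block average of the $\log X_i$. By (P2), for large $n$,
$$\log\hat c_n(x)=\sum_k\alpha_{k,n}\bar Y_k,$$
where $\alpha_{k,n}$ is the average of $\varphi_N(2^{J_0}\cdot-k)$ over the sampling cell containing $x$. At most $2N-1$ weights are nonzero, and they are uniformly bounded. Uniform continuity of $\varphi_N$ gives $\sum_k\alpha_{k,n}^2=V_N(2^{J_0}x)+o(1)$. Also $V_N\ge1/(2N-1)$, because the translates of $\varphi_N$ sum to one.

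The relevant blocks shrink to $x$. By Lyapunov's theorem, the corresponding independent variables $2^{\ell/2}(\bar Y_k-\mathbb E\bar Y_k)$ converge jointly to independent $\mathcal N(0,\mathcal C(x))$ variables. The claim follows by passing to subsequences along which the weights converge. ∎

*Proof of Theorem 4.2.* Since $V_N$ is bounded above and away from zero, Proposition 4.1 shows that $\mathfrak M_n(x)$ converges in law exactly when $V_N(2^{J_0}x)$ converges. The level $J_0$ runs through all large integers. By Theorems 3.1 and 3.2, convergence is therefore equivalent to $2^jx \bmod 1\in\{0,\frac13,\frac23\}$ for some $j$, that is, to $3x$ being dyadic. The two limits are read off from Proposition 4.1, and (3.1) compares them. ∎

*Proof of Corollary 5.1.* Proposition 4.1 and Slutsky's lemma give the last assertion, as well as
$$\pi_n(x;\kappa_N)=\Psi_q\big(\kappa_N\chi^2_{q,1-\alpha}/V_N(2^{J_0}x)\big)+o(1).$$
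Under doubling, a distance from $\mathbb Z$ in $(0,\frac14]$ is doubled, and a distance in $(\frac14,\frac13)$ becomes larger than $\frac13$. So for non-dyadic $x$ we have $\operatorname{dist}(2^jx,\mathbb Z)\ge\frac13$ for infinitely many $j$. The first assertion now follows from (3.1) and the continuity of $V_N$. ∎
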